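\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MRD}{\operatorname{MRD}}
\newcommand{\KMRD}{\operatorname{KMRD}}
\newcommand{\dB}{d_{\mathrm{B}}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bL}{\bm{L}}
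\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\hX}{\widehat{\bm{X}}}
\newcommand{\tX}{\widetilde{\bm{X}}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\bDel}{\bm{\Delta}}

\title{A Sharp Metric Theorem for Mutual Regression Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual regression distance (MRD) of Qiao and Fan compares two samples by regressing each on the other under a spectral norm constraint. It is known to be a pseudometric. However, this does not say what a small value of MRD implies about the samples. In this paper, we show that MRD is a metric on second-moment matrices and determine its exact relation to the Bures distance $\dB$. For all dimensions and sample sizes,
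\[
\frac{1}{\sqrt2}\,\dB\;\le\;\MRD\;\le\;\frac{\sqrt{1+\kappa^2}}{1+\kappa}\,\dB ,
\]
where $\kappa$ bounds the condition numbers of the two data matrices, and the upper constant is $1$ if there is no such bound. In dimension at least two, both constants are optimal for every $\kappa$. More generally, we find the closure of the joint range of the two regression errors relative to $\dB$, and we describe all pairs that attain the lower bound. The lower bound comes from a matrix identity that merges the two regressions into one alignment. The identity also gives the constants $1/\sqrt2$ and $1$ for every Schatten norm loss and every kernel. In particular, kernel MRD with a Gaussian kernel is a metric on finite multisets. Finally, we improve the known robustness bounds and give a closed formula that approximates MRD within a factor $2^{1/4}$.
\end{abstract}

\section{Introduction}
\label{sec: intro}
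Clustering of distributions, generative modeling, and domain adaptation all require a way to compare two samples. The usual choices are the Wasserstein distance \citep{villani} and the maximum mean discrepancy (MMD) \citep{gretton}. When such a quantity is minimized as a loss, one needs to know what it controls: which samples are at distance zero, and how close two samples must be when their distance is small.

Mutual regression distance (MRD) was introduced by \citet{qiao} as an alternative that uses linear relations among data points. Each sample is regressed on the other with a coefficient matrix of spectral norm at most one, and the two squared errors are averaged. Their main theorem \citep[Theorem~3.5]{qiao} states that MRD is a pseudometric. They also bound its sensitivity to noise and propose a ridge regression heuristic for computing it. They observe that different samples can be at distance zero, but do not characterize these samples or give a lower bound on MRD.

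Bures distance compares two positive semidefinite matrices. It equals the Wasserstein distance between the corresponding centered Gaussians, and also the Procrustes distance between matrix factors \citep{bhatia,harvey}. It has a closed form, and its kernel version has been studied by \citet{zhang} and \citet{castellanos}. Recently, \citet{alfonsi} and \citet{gozlan} analyzed the Bures projection of one covariance matrix onto the set of matrices dominated by another. As we shall see, each of the two regressions in MRD is such a projection.

Neither regression alone controls the Bures distance, since its error vanishes whenever one second-moment matrix dominates the other in the appropriate direction. The question is how the two errors constrain each other. We answer it completely. Write the two errors as $\dB\cos\theta_{12}$ and $\dB\cos\theta_{21}$. If both data matrices have condition number at most $\kappa$, then
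\[
\arccos\left[\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2}\right]\;\le\;\theta_{12}+\theta_{21}\;\le\;\frac{\pi}{2}.
\]
For $\kappa>1$, every pair of nonnegative angles in this range is a limit of examples, already in dimension two. The paper makes four contributions.
\begin{itemize}
\item We strengthen the pseudometric theorem to a metric theorem with optimal two-sided bounds, the equality cases of the lower bound, and the joint range above (Theorem~\ref{thm: main}).
\item We prove an identity that turns any two feasible regressions into a single alignment (Lemma~\ref{lem: merge}). It extends the metric theorem to a large class of losses (Theorem~\ref{thm: loss}).
\item We show that kernel MRD satisfies every axiom of a metric for strictly positive definite kernels (Corollary~\ref{cor: kernel}), and that the spectral norm constraint cannot be replaced by another orthogonally invariant norm (Proposition~\ref{prop: forced}).
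\item We derive stronger robustness bounds (Theorem~\ref{thm: noise}) and a closed-form approximation with a guaranteed ratio (Corollary~\ref{cor: approx}).
\end{itemize}
The proofs are given in the appendices.

\textbf{Notations}\hspace{1em} A sample is a matrix $\bX_i\in\R^{m\times n_i}$ whose columns are data points. Its (unnormalized) second-moment matrix is $\bC_i=\bX_i\bX_i^T$. The Euclidean, Frobenius, spectral, and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_2$, and $\|\cdot\|_*$, and $\langle\bA,\bB\rangle=\tr(\bA^T\bB)$. A contraction is a matrix $\bS$ with $\|\bS\|_2\le1$. The relation $\bA\preceq\bB$ means that $\bB-\bA$ is symmetric positive semidefinite. For a sample $\bX$, the numbers $\sigma_{\min}(\bX)$ and $\sigma_{\max}(\bX)$ are the square roots of the extreme eigenvalues of $\bX\bX^T$.

\section{Preliminaries and Related Work}
\label{sec: preliminaries}
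This section recalls the distances that we compare and the results closest to ours.

\paragraph{Mutual regression distance} The one-sided regression error is
\[
\delta(\bX_1,\bX_2)=\min\big\{\|\bX_1-\bX_2\bS_{12}\|_F:\ \bS_{12}\in\R^{n_2\times n_1},\ \|\bS_{12}\|_2\le1\big\}.
\]
We abbreviate $\delta_{12}=\delta(\bX_1,\bX_2)$ and $\delta_{21}=\delta(\bX_2,\bX_1)$. The two coefficient matrices in the definition of \citet{qiao} are constrained separately, so their distance is
\[
\MRD(\bX_1,\bX_2)=\sqrt{\tfrac12\delta_{12}^2+\tfrac12\delta_{21}^2}.
\]

\paragraph{Bures distance} For two samples, put
\[
\dB(\bX_1,\bX_2)^2=\|\bX_1\|_F^2+\|\bX_2\|_F^2-2\|\bX_2^T\bX_1\|_*
=\tr\bC_1+\tr\bC_2-2\tr\big(\bC_1^{1/2}\bC_2\bC_1^{1/2}\big)^{1/2}.
\]
This depends only on $\bC_1$ and $\bC_2$, and it is a metric on positive semidefinite matrices \citep{bhatia}.

\paragraph{Projection in the convex order} The lemma of \citet{douglas} states that $\bC_1\preceq\bC_2$ if and only if $\bX_1=\bX_2\bS$ for a contraction $\bS$. It follows that $\delta_{12}$ is the Bures distance from $\bC_1$ to $\{\bC:\bm0\preceq\bC\preceq\bC_2\}$; see Lemma~\ref{lem: basic}. \citet{alfonsi} and \citet{gozlan} show that this problem gives the Wasserstein projection of a centered Gaussian in the convex order, and \citet{alfonsi} characterize its minimizer. Our proofs do not use these two papers.

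Some weaker forms of our theorem follow quickly from known facts. If MRD vanishes, then $\bC_1\preceq\bC_2\preceq\bC_1$, so the zero set itself is elementary. Also, for invertible $\bC_1,\bC_2$ there is an orthonormal basis $(\bm u_j)$ with $\dB^2=\sum_j(\|\bX_1^T\bm u_j\|-\|\bX_2^T\bm u_j\|)^2$ \citep{fuchs}. Testing the residuals on this basis gives another route to $\dB^2\le\delta_{12}^2+\delta_{21}^2$. To our knowledge, the matrix identity behind this inequality, its remainder term, the optimal reverse inequality, and the joint range of the two errors are new.

\section{Mutual Regression Distance as a Metric}
\label{sec: metric}
We begin by relating regression to alignment and then state the main theorem. Other losses and kernels are treated afterwards.

\subsection{Mutual regression problem}
For a contraction $\bS\in\R^{n_2\times n_1}$, consider the two matrices
\begin{equation}\label{eq: factors}
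\bY_1=[\bX_1,\ \bm0],\qquad \bY_2=\bX_2\big[\bS,\ (\bI-\bS\bS^T)^{1/2}\big]
\end{equation}
in $\R^{m\times(n_1+n_2)}$. They satisfy $\bY_i\bY_i^T=\bC_i$, so they align the samples without changing their second moments.

\begin{definition}[Alignment error]
The alignment error of the contraction $\bS$ is the positive semidefinite matrix
\[
\bGam_{\bS}(\bX_1,\bX_2)=(\bY_1-\bY_2)(\bY_1-\bY_2)^T=\bC_1+\bC_2-\bX_2\bS\bX_1^T-\bX_1\bS^T\bX_2^T .
\]
\end{definition}

\begin{lemma}[Basic properties]\label{lem: basic}
The following hold for all samples in $\R^m$.
\begin{itemize}
\item[(a)] $\delta(\bX_1,\bX_3)\le\delta(\bX_1,\bX_2)+\delta(\bX_2,\bX_3)$, and $\delta(\bX_1,\bX_2)$ depends only on $\bC_1$ and $\bC_2$.
\item[(b)] $\dB(\bX_1,\bX_2)^2=\min_{\|\bS\|_2\le1}\tr\bGam_{\bS}(\bX_1,\bX_2)$ and $\delta(\bX_1,\bX_2)\le\dB(\bX_1,\bX_2)$. If $n_1=n_2$, then $\dB(\bX_1,\bX_2)\le\|\bX_1-\bX_2\|_F$.
\item[(c)] $\delta(\bX_1,\bX_2)=\min\{\dB(\bX_1,\bY):\bY\bY^T\preceq\bC_2\}$.
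\end{itemize}
\end{lemma}

The next lemma builds one alignment from two unrelated regressions. It may be viewed as a quantitative analogue of the Schr\"oder--Bernstein theorem, which builds a bijection from two injections.

\begin{lemma}[Merging identity]\label{lem: merge}
Let $\bS_{12}\in\R^{n_2\times n_1}$ and $\bS_{21}\in\R^{n_1\times n_2}$ be contractions. Then there is a contraction $\bS\in\R^{n_2\times n_1}$ such that
\begin{equation}\label{eq: stein}
\bS+\bS_{12}\bS^T\bS_{21}^T=\bS_{12}+\bS_{21}^T .
\end{equation}
For any samples $\bX_1,\bX_2$, the fits $\hX_1=\bX_2\bS_{12}$, $\hX_2=\bX_1\bS_{21}$ and the residuals $\bE_i=\bX_i-\hX_i$ satisfy
\begin{equation}\label{eq: identity}
\bE_1\bE_1^T+\bE_2\bE_2^T=\bGam_{\bS}(\bX_1,\bX_2)+\bGam_{\bS}(\hX_1,\hX_2).
\end{equation}
\end{lemma}

Estimates in the opposite direction depend on how anisotropic the data are.

\begin{definition}[Conditioning and regression angles]
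For $1\le\kappa<\infty$, a sample $\bX$ is $\kappa$-conditioned if it has rank $m$ and $\sigma_{\max}(\bX)\le\kappa\,\sigma_{\min}(\bX)$. Every sample, of any rank, is called $\infty$-conditioned. Put
\[
\rho_\kappa=\frac{\kappa-1}{\kappa+1},\qquad\rho_\infty=1 .
\]
If $d=\dB(\bX_1,\bX_2)>0$, the regression angles $\theta_{12},\theta_{21}\in[0,\pi/2]$ are defined by $\delta_{12}=d\cos\theta_{12}$ and $\delta_{21}=d\cos\theta_{21}$.
\end{definition}

\begin{lemma}[Weighted upper bound]\label{lem: weighted}
Let $\kappa\in[1,\infty]$ and let $\bX_1,\bX_2$ be $\kappa$-conditioned. For all $a,b\ge0$,
\begin{equation}\label{eq: weighted}
a\,\delta_{12}+b\,\delta_{21}\le\sqrt{a^2+b^2+2\rho_\kappa^2ab}\ \,\dB(\bX_1,\bX_2).
\end{equation}
\end{lemma}

The proof of Lemma~\ref{lem: weighted} is local. To first order, the two errors are the lengths of the projections of two opposite vectors onto one convex cone. We bound the opening angle of this cone and integrate along a Bures geodesic. The two lemmas lead to our main result.

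\begin{theorem}[MRD is a metric, with sharp bounds]\label{thm: main}
Let $\kappa\in[1,\infty]$, let $\bX_1\in\R^{m\times n_1}$ and $\bX_2\in\R^{m\times n_2}$ be $\kappa$-conditioned, and put $d=\dB(\bX_1,\bX_2)$. Let $\hX_1,\hX_2$ be the optimal fits in the two regressions.
\begin{itemize}
\item[(i)] Quantitative separation:
\begin{equation}\label{eq: main}
\frac{d^2+\dB(\hX_1,\hX_2)^2}{2}\;\le\;\MRD(\bX_1,\bX_2)^2\;\le\;\frac{1+\rho_\kappa^2}{2}\,d^2 .
\end{equation}
In particular, MRD vanishes exactly when $\bC_1=\bC_2$, and it is a metric on the positive semidefinite $m\times m$ matrices.
\item[(ii)] Equality: $\MRD(\bX_1,\bX_2)=d/\sqrt2$ if and only if there is a subspace $\mathcal V\subseteq\R^m$, invariant under $\bC_1$ and $\bC_2$, such that $\bC_1\succeq\bC_2$ on $\mathcal V$ and $\bC_1\preceq\bC_2$ on $\mathcal V^\perp$.
\item[(iii)] Joint range: if $d>0$, then $(\theta_{12},\theta_{21})$ belongs to
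\[
\mathcal T_\kappa=\big\{(\alpha,\beta):\ \alpha,\beta\ge0,\ \ \arccos(\rho_\kappa^2)\le\alpha+\beta\le\pi/2\big\}.
\]
\item[(iv)] Optimality: for every $m\ge2$ and $\kappa\in(1,\infty]$, the regression angles of pairs of $\kappa$-conditioned $m\times m$ samples are dense in $\mathcal T_\kappa$. Consequently, over such pairs with $d>0$, the infimum of $\MRD/d$ is $1/\sqrt2$ and the supremum is $\sqrt{(1+\rho_\kappa^2)/2}$.
\end{itemize}
\end{theorem}

For finite $\kappa$ we have $(1+\rho_\kappa^2)/2=(1+\kappa^2)/(1+\kappa)^2$, which gives the bound in the abstract. In the cases left out of (iv), namely $m=1$ or $\kappa=1$, part (ii) shows that $\MRD=d/\sqrt2$ always. The same formula holds whenever $\bC_1$ and $\bC_2$ commute or are ordered. When $n_1=n_2$, the condition $\bC_1=\bC_2$ means that $\bX_1=\bX_2\bm O$ for an orthogonal matrix $\bm O$.

\begin{example}
Let $\bX_1,\bX_2$ be single unit vectors with inner product $c\in(0,1)$. Then $d^2=2(1-c)$, the fits are $\hX_1=c\bX_2$ and $\hX_2=c\bX_1$, and
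\[
2\MRD(\bX_1,\bX_2)^2=(1+c)\,d^2,\qquad\dB(\hX_1,\hX_2)^2=c^2d^2 .
\]
Letting $c\to1$ shows that the coefficient of the remainder term in \eqref{eq: main} cannot be increased in general.
\end{example}

\subsection{Other losses and constraints}
Since \eqref{eq: identity} is an identity of matrices, it is not tied to the Frobenius norm.

\begin{definition}[MRD with a general loss]
An admissible loss $N$ is a family of norms on the spaces $\R^{m\times n}$, $n\ge1$, such that $N(\bE\bS)\le N(\bE)\|\bS\|_2$ whenever the product is defined. For such a loss, set
\begin{align*}
\MRD_N(\bX_1,\bX_2)&=\frac1{\sqrt2}\min_{\|\bS_{12}\|_2,\|\bS_{21}\|_2\le1}N\big([\bX_1-\bX_2\bS_{12},\ \bX_2-\bX_1\bS_{21}]\big),\\
d_N(\bX_1,\bX_2)&=\inf\big\{N(\bY_1-\bY_2):\ n\ge1,\ \bY_i\in\R^{m\times n},\ \bY_i\bY_i^T=\bC_i\big\}.
\end{align*}
\end{definition}

All Schatten norms are admissible, and so is the $\ell_p$ norm of the Euclidean row lengths for $1\le p\le\infty$. For the Frobenius norm, Lemma~\ref{lem: basic}(b) shows that we recover MRD and $\dB$.

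\begin{theorem}[Metric theorem for general losses]\label{thm: loss}
For every admissible loss $N$, $\MRD_N$ depends only on $\bC_1,\bC_2$, is a metric on positive semidefinite matrices, and satisfies
\[
\frac1{\sqrt2}\,d_N\le\MRD_N\le d_N .
\]
If $m\ge2$, both constants are optimal for each Schatten $p$-norm, $1\le p\le\infty$.
\end{theorem}

There is no similar freedom in the constraint.

\begin{proposition}[The spectral constraint is forced]\label{prop: forced}
Let $m\ge n$, and let $\|\cdot\|_\diamond$ be a norm on $\R^{n\times n}$ that is invariant under left and right multiplication by orthogonal matrices. Replace the constraints in MRD by $\|\bS_{12}\|_\diamond\le1$ and $\|\bS_{21}\|_\diamond\le1$. The resulting function is a pseudometric on $\R^{m\times n}$ if and only if $\|\cdot\|_\diamond=\|\cdot\|_2$.
\end{proposition}

This confirms a remark in the appendix of \citet{qiao} that the constraint cannot be relaxed. It also corrects their statement that the tightened MRD, which constrains the Frobenius norm, is a pseudometric. That variant assigns a positive self-distance to every sample consisting of $n\ge2$ linearly independent points.

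\subsection{Kernel MRD}
Let $\mathcal K$ be a positive semidefinite kernel with feature map $\phi$. Following \citet{qiao}, put $\KMRD(\bX_1,\bX_2)=\MRD(\phi(\bX_1),\phi(\bX_2))$. The kernel Bures distance is given by
\[
d_{\mathcal K}(\bX_1,\bX_2)^2=\tr\mathcal K(\bX_1,\bX_1)+\tr\mathcal K(\bX_2,\bX_2)-2\|\mathcal K(\bX_2,\bX_1)\|_* .
\]
The kernel is strictly positive definite if its Gram matrix on any finite set of distinct points is invertible. The Gaussian kernel $\exp(-\|\bm x-\bm y\|^2/(2r^2))$ is an example.

\begin{corollary}[Kernel MRD separates samples]\label{cor: kernel}
For every kernel, $d_{\mathcal K}/\sqrt2\le\KMRD\le d_{\mathcal K}$, and both constants are optimal for the Gaussian kernel. If $\mathcal K$ is strictly positive definite, then $\KMRD(\bX_1,\bX_2)=0$ if and only if $\bX_1$ and $\bX_2$ agree up to a permutation of columns. In that case KMRD is a metric on finite multisets.
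\end{corollary}

Separation for the kernel Bures distance itself is known \citep{castellanos}. The corollary carries it over to KMRD in quantitative form.

\section{Theoretical Analysis of Robustness}
\label{sec: noise}
The comparison with $\dB$ also improves the perturbation bounds of \citet[Theorems~4.1 and~4.3]{qiao}. In the linear case, noise orthogonal to the row space of the data changes the second moments only at second order.

\begin{theorem}[Stability under Gaussian noise]\label{thm: noise}
Let $\tX_i=\bX_i+\bDel_i$ for $i=1,2$, where the entries of $\bDel_1,\bDel_2$ are independent $\mathcal N(0,\sigma^2)$ variables, and let $t>0$.
\begin{itemize}
\item[(i)] If $\bX_1$ and $\bX_2$ have rank $m$, then with probability at least $1-4e^{-t}$,
\[
\big|\MRD(\tX_1,\tX_2)-\MRD(\bX_1,\bX_2)\big|\le2\sigma\big(m+\sqrt{2t}\big)+\sum_{i=1}^2\frac{\sigma^2\sqrt m\,\big(\sqrt{n_i}+\sqrt m+\sqrt{2t}\big)^2}{2\sigma_{\min}(\bX_i)} .
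\]
\item[(ii)] For the Gaussian kernel with bandwidth $r$ and any samples, with probability at least $1-e^{-t}$,
\[
\big|\KMRD(\tX_1,\tX_2)-\KMRD(\bX_1,\bX_2)\big|\le\frac{\sqrt2\,\sigma}{r}\Big(\sqrt{m(n_1+n_2)}+\sqrt{2t}\Big).
\]
\end{itemize}
\end{theorem}

To compare, take $n_1=n_2=n$ and fix $t$. If $\bC_i/n\succeq\lambda\bI$, the bound in (i) is $O(\sigma m+\sigma^2\sqrt{mn/\lambda})$. The earlier bound is of order $\sigma\sqrt{mn}$, so (i) is better when $n\gg m$ and $\sigma^2\ll\lambda$. The earlier kernel bound is at least $2\sigma n\sqrt m/r$, so (ii) gains a factor of order $\sqrt n$. It also removes the dependence on the diameter of the data.

\section{Application to Computing MRD}
\label{sec: application}
The definition of MRD involves two constrained convex programs. By contrast, $\dB$ needs only the singular values of $\bX_2^T\bX_1$. Taking the geometric mean of the two sharp constants in Theorem~\ref{thm: main} gives the following guarantee at once.

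\begin{corollary}[Closed-form approximation]\label{cor: approx}
Let $\bX_1,\bX_2$ be $\kappa$-conditioned, and put $\gamma=(1+\rho_\kappa^2)^{1/4}$ and $M=\gamma\,\dB(\bX_1,\bX_2)/\sqrt2$. Then
\[
M/\gamma\le\MRD(\bX_1,\bX_2)\le\gamma M .
\]
\end{corollary}

The ratio $\gamma$ is at most $2^{1/4}<1.19$ for all data, including kernel features, and is below $1.027$ when $\kappa\le2$. By Theorem~\ref{thm: main}(iv) and homogeneity, no function of $\dB$ and $\kappa$ alone guarantees a smaller ratio.

The heuristic of \citet{qiao} tunes a ridge parameter until the coefficient matrix has spectral norm one. Although it was accurate in their experiment, it has no bounded ratio in the worst case.

\begin{example}
For $\eta>0$, let $\bX_1=\diag(1+\eta,\sqrt\eta)$ and $\bX_2=\diag(1,\sqrt\eta)$. Theorem~\ref{thm: main}(ii) gives $\MRD(\bX_1,\bX_2)=\eta/\sqrt2$. For $\lambda\ge0$, the ridge coefficient matrix is
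\[
(\bX_2^T\bX_2+\lambda\bI)^{-1}\bX_2^T\bX_1=\diag\Big(\frac{1+\eta}{1+\lambda},\frac{\eta}{\eta+\lambda}\Big).
\]
Its norm is one exactly at $\lambda=\eta$, and the residual there is $\diag(\eta,\sqrt\eta/2)$. Hence the heuristic value exceeds MRD by a factor of at least $1/(2\sqrt\eta)$.
\end{example}

\section{Conclusion}
\label{sec: conclusion}
We strengthened the pseudometric theorem for MRD to a sharp metric theorem. MRD is equivalent to the Bures distance between second-moment matrices, and we found the optimal constants and the joint range of the two regression errors under every bound on the condition number. The merging identity extends the equivalence to general losses. As consequences, kernel MRD separates samples for strictly positive definite kernels, MRD obeys stronger robustness bounds, and one singular value decomposition approximates it within a guaranteed ratio.

\appendix

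\section{Proof for Lemma \ref{lem: basic}}
\begin{proof}
(a) We compose coefficient matrices, as in \citet{qiao}. If $\bS_{12}$ and $\bS_{23}$ are contractions, so is $\bS_{23}\bS_{12}$, and
\begin{equation}\label{eq: compose}
\bX_1-\bX_3\bS_{23}\bS_{12}=(\bX_1-\bX_2\bS_{12})+(\bX_2-\bX_3\bS_{23})\bS_{12}.
\end{equation}
Taking norms and minimizing gives the triangle inequality. By Douglas's lemma, two samples with the same second-moment matrix have zero error in both directions. The triangle inequality then shows that one may replace the other in either argument of $\delta$.

(b) We have $\tr\bGam_{\bS}(\bX_1,\bX_2)=\|\bX_1\|_F^2+\|\bX_2\|_F^2-2\langle\bX_2^T\bX_1,\bS\rangle$. The first claim follows from the duality of the nuclear and spectral norms. The first block of $\bY_1-\bY_2$ in \eqref{eq: factors} is $\bX_1-\bX_2\bS$, so $\delta\le\dB$. Taking $\bS=\bI$ gives the last claim.

(c) If $\bY\bY^T\preceq\bC_2$, then $\delta(\bY,\bX_2)=0$. Hence $\delta(\bX_1,\bX_2)\le\delta(\bX_1,\bY)\le\dB(\bX_1,\bY)$. Conversely, the optimal fit $\bY=\bX_2\bS_{12}$ satisfies $\bY\bY^T\preceq\bC_2$ and $\dB(\bX_1,\bY)\le\|\bX_1-\bY\|_F=\delta(\bX_1,\bX_2)$.
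\end{proof}

\section{Proof for Lemma \ref{lem: merge}}
\begin{proof}
Write $\bP=\bS_{12}$ and $\bQ=\bS_{21}^T$. Both lie in $\R^{n_2\times n_1}$. Equation \eqref{eq: stein} says that $\bS$ is a fixed point of
\[
f(\bT)=\bP+\bQ-\bP\bT^T\bQ .
\]
Assume first that $\|\bP\|_2<1$. Then $f$ has Lipschitz constant less than one in the spectral norm. Its iterates starting from $\bm0$ therefore converge to a fixed point $\bS$. Applying $f$ twice gives
\[
f(f(\bT))=\bP(\bI-\bQ^T\bQ)+(\bI-\bP\bP^T)\bQ+\bP\bQ^T\bT\bP^T\bQ=\bL\,\diag(\bI_{n_1},\bI_{n_2},\bT)\,\bR,
\]
where
\[
\bL=\big[\bP(\bI-\bQ^T\bQ)^{1/2},\ \ (\bI-\bP\bP^T)^{1/2},\ \ \bP\bQ^T\big],\qquad
\bR=\begin{bmatrix}(\bI-\bQ^T\bQ)^{1/2}\\ (\bI-\bP\bP^T)^{1/2}\bQ\\ \bP^T\bQ\end{bmatrix}.
\]
These matrices satisfy
\begin{align*}
\bL\bL^T&=\bP(\bI-\bQ^T\bQ)\bP^T+(\bI-\bP\bP^T)+\bP\bQ^T\bQ\bP^T=\bI,\\
\bR^T\bR&=(\bI-\bQ^T\bQ)+\bQ^T(\bI-\bP\bP^T)\bQ+\bQ^T\bP\bP^T\bQ=\bI .
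\end{align*}
Thus $f\circ f$ maps contractions to contractions. Every even iterate is a contraction, and so is the limit $\bS$.

If $\|\bP\|_2=1$, apply this to $s\bP$ with $s\uparrow1$. The set of contractions is compact, so a subsequence of the solutions converges to a contraction satisfying \eqref{eq: stein}.

It remains to prove \eqref{eq: identity}. Since $\hX_1=\bX_2\bP$ and $\hX_2=\bX_1\bQ^T$, expanding gives
\[
\bE_1\bE_1^T+\bE_2\bE_2^T=\bC_1+\bC_2+\hX_1\hX_1^T+\hX_2\hX_2^T-\bH-\bH^T,\qquad\bH=\bX_2(\bP+\bQ)\bX_1^T .
\]
By \eqref{eq: stein},
\[
\bH=\bX_2\bS\bX_1^T+\bX_2\bP\bS^T\bQ\bX_1^T=\bX_2\bS\bX_1^T+\hX_1\bS^T\hX_2^T .
\]
After substitution, the terms without hats form $\bGam_{\bS}(\bX_1,\bX_2)$, and the terms with hats form $\bGam_{\bS}(\hX_1,\hX_2)$.
\end{proof}

\section{Proof for Lemma \ref{lem: weighted}}
For $\kappa=\infty$, the claim follows from $\delta\le\dB$. Assume from now on that $\kappa<\infty$. We need three auxiliary lemmas.

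For an invertible $\bX\in\R^{m\times m}$, define the closed convex cone
\[
\mathcal C_{\bX}=\{\bM\bX:\ \bM\succeq\bm0\}\subseteq\R^{m\times m},
\]
and let $\Pi$ be the projection onto it in the Frobenius norm. We use the standard properties of projection onto a closed convex cone \citep{moreau}:
\begin{equation}\label{eq: moreau}
\langle\bZ-\Pi(\bZ),\bU\rangle\le0\ \text{ for all }\bU\in\mathcal C_{\bX},\qquad\langle\bZ,\Pi(\bZ)\rangle=\|\Pi(\bZ)\|_F^2 .
\end{equation}

\begin{lemma}[Opening angle of the cone]\label{lem: cone}
If $\bX\in\R^{m\times m}$ is $\kappa$-conditioned, then $\langle\bU,\bV\rangle\ge-\rho_\kappa^2\|\bU\|_F\|\bV\|_F$ for all $\bU,\bV\in\mathcal C_{\bX}$.
\end{lemma}

\begin{proof}
Let $\bD=(\bX\bX^T)^{1/2}$ have eigenvalues $s_1,\dots,s_m$. For symmetric $\bL$, put $q(\bL)=\tr(\bD\bL\bD\bL)$. In an orthonormal eigenbasis of $\bD$,
\[
q(\bL)=\sum_{i,j}s_is_jL_{ij}^2,\qquad\|\bL\bX\|_F^2=\sum_{i,j}\frac{s_i^2+s_j^2}{2}L_{ij}^2 .
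\]
Since $1/\kappa\le s_i/s_j\le\kappa$, we obtain
\[
q(\bL)\le\|\bL\bX\|_F^2\le k\,q(\bL),\qquad k=\frac{\kappa^2+1}{2\kappa}.
\]
By homogeneity, assume that $\bU=\bM\bX$ and $\bV=\bM'\bX$ have unit norm, where $\bM,\bM'\succeq\bm0$. Both $\bD\bM\bD$ and $\bM'$ are positive semidefinite, so
\[
q(\bM+\bM')-q(\bM-\bM')=4\tr(\bD\bM\bD\bM')\ge0 .
\]
With $c=\langle\bU,\bV\rangle$, it follows that
\[
2-2c=\|\bU-\bV\|_F^2\le k\,q(\bM-\bM')\le k\,q(\bM+\bM')\le k\|\bU+\bV\|_F^2=k(2+2c).
\]
Hence $c\ge-(k-1)/(k+1)=-\rho_\kappa^2$.
\end{proof}

\begin{lemma}[Local bound]\label{lem: local}
Let $\bX\in\R^{m\times m}$ be $\kappa$-conditioned, let $\bZ\in\R^{m\times m}$, and let $a,b\ge0$. As $h\downarrow0$,
\[
a\,\delta(\bX,\bX+h\bZ)+b\,\delta(\bX+h\bZ,\bX)\le h\sqrt{a^2+b^2+2\rho_\kappa^2ab}\ \|\bZ\|_F+O(h^2).
\]
\end{lemma}

\begin{proof}
Define $\bW_+$ and $\bW_-$ by $\pm\bZ=\Pi(\pm\bZ)+\bX\bW_\pm$. By \eqref{eq: moreau}, $\langle\bW_\pm,\bX^T\bM\bX\rangle\le0$ for all $\bM\succeq\bm0$. As $\bX$ is invertible, $\bX^T\bM\bX$ ranges over all positive semidefinite matrices. Thus $\bW_\pm+\bW_\pm^T\preceq\bm0$. It follows that $\|e^{h\bW_\pm}\bm x\|^2$ is nonincreasing in $h$ for every $\bm x$, so $e^{h\bW_\pm}$ is a contraction for $h\ge0$. With these coefficient matrices, the residuals are
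\begin{align*}
\bX-(\bX+h\bZ)e^{h\bW_-}&=h\,\Pi(-\bZ)+O(h^2),\\
(\bX+h\bZ)-\bX e^{h\bW_+}&=h\,\Pi(\bZ)+O(h^2).
\end{align*}
Let $\bU$ and $\bV$ be $\Pi(-\bZ)$ and $\Pi(\bZ)$ scaled to unit norm, a zero projection being left as zero. By \eqref{eq: moreau}, the Cauchy--Schwarz inequality, and Lemma~\ref{lem: cone},
\[
a\|\Pi(-\bZ)\|_F+b\|\Pi(\bZ)\|_F=\langle\bZ,b\bV-a\bU\rangle\le\|\bZ\|_F\sqrt{a^2+b^2+2\rho_\kappa^2ab}.\qedhere
\]
\end{proof}

The next lemma uses the standard Bures geodesic \citep{bhatia}. The control of extreme eigenvalues along it is known; see \citet{altschuler}. We include a proof for completeness.

\begin{lemma}[Geodesics preserve conditioning]\label{lem: path}
Let $\bX_1,\bX_2$ be $\kappa$-conditioned. There are $\bY_1,\bY_2\in\R^{m\times m}$ with $\bY_i\bY_i^T=\bC_i$ and $\|\bY_2-\bY_1\|_F=\dB(\bX_1,\bX_2)$ such that $\bY(t)=(1-t)\bY_1+t\bY_2$ is $\kappa$-conditioned for all $t\in[0,1]$.
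\end{lemma}

\begin{proof}
Put
\[
\bT=\bC_1^{-1/2}\big(\bC_1^{1/2}\bC_2\bC_1^{1/2}\big)^{1/2}\bC_1^{-1/2},\qquad\bY_1=\bC_1^{1/2},\qquad\bY_2=\bT\bY_1 .
\]
Then $\bT$ is positive definite and $\bY_2\bY_2^T=\bC_2$. Also $\bY_2^T\bY_1=(\bC_1^{1/2}\bC_2\bC_1^{1/2})^{1/2}$, which gives the formula for $\|\bY_2-\bY_1\|_F$.

Fix $t$ and put $\bT_t=(1-t)\bI+t\bT$, so that $\bY(t)=\bT_t\bY_1$ is invertible. Since $\bT_t$ commutes with $\bT$, the matrices
\[
\bH_1=\bY(t)^T\bY_1=\bY_1\bT_t\bY_1,\qquad\bH_2=\bY(t)^T\bY_2=\bY_1\bT_t\bT\bY_1
\]
are symmetric positive definite. Let $\bG=\bY(t)^T\bY(t)=(1-t)\bH_1+t\bH_2$. We have $\bH_i^2=\bH_i\bH_i^T=\bY(t)^T\bC_i\bY(t)$, and the square root is operator monotone. Therefore
\[
\sigma_{\min}(\bX_i)\,\bG^{1/2}\preceq\bH_i\preceq\kappa\,\sigma_{\min}(\bX_i)\,\bG^{1/2}.
\]
With $s=(1-t)\sigma_{\min}(\bX_1)+t\sigma_{\min}(\bX_2)$, averaging gives $s\bG^{1/2}\preceq\bG\preceq\kappa s\bG^{1/2}$. So all singular values of $\bY(t)$ lie in $[s,\kappa s]$.
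\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: weighted}]
Take the path of Lemma~\ref{lem: path}, let $\Lambda$ denote the right side of \eqref{eq: weighted}, and put
\[
F(t)=a\,\delta(\bY(0),\bY(t))+b\,\delta(\bY(t),\bY(0)).
\]
By Lemma~\ref{lem: basic}(a,b), $F$ is Lipschitz, $F(0)=0$, and $F(1)=a\delta_{12}+b\delta_{21}$. Fix $t<1$. The triangle inequality and Lemma~\ref{lem: local}, with $\bX=\bY(t)$ and $\bZ=\bY_2-\bY_1$, give
\[
F(t+h)-F(t)\le a\,\delta(\bY(t),\bY(t+h))+b\,\delta(\bY(t+h),\bY(t))\le h\Lambda+O(h^2).
\]
Thus $F'\le\Lambda$ almost everywhere, and $F(1)\le\Lambda$.
\end{proof}

\section{Proof for Theorem \ref{thm: main}}
\begin{proof}
Let $\bS_{12},\bS_{21}$ be optimal, with residuals $\bE_1,\bE_2$.

\medskip
(i) Take traces in \eqref{eq: identity} and apply Lemma~\ref{lem: basic}(b) to both terms on the right. This gives
\begin{equation}\label{eq: lower}
\delta_{12}^2+\delta_{21}^2\ge d^2+\dB(\hX_1,\hX_2)^2 .
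\end{equation}
Next, use Lemma~\ref{lem: weighted} with $(a,b)=(\delta_{12},\delta_{21})$. Since $2ab\le a^2+b^2$, we get $\delta_{12}^2+\delta_{21}^2\le(1+\rho_\kappa^2)d^2$. This proves \eqref{eq: main}.

MRD is symmetric by definition. By Lemma~\ref{lem: basic}(a) and Minkowski's inequality, it depends only on second moments and satisfies the triangle inequality. Separation follows from \eqref{eq: main} with $\kappa=\infty$, because $\dB$ is a metric.

\medskip
(ii) ($\Leftarrow$) Write $\bC_i=\bA_i^2\oplus\bB_i^2$ on $\mathcal V\oplus\mathcal V^\perp$ with $\bA_i,\bB_i\succeq\bm0$. We may replace $\bX_i$ by $\bA_i\oplus\bB_i$. Douglas's lemma gives $\delta(\bA_2,\bA_1)=\delta(\bB_1,\bB_2)=0$. Using block diagonal coefficient matrices and $\delta\le\dB$, we obtain
\[
\delta_{12}^2+\delta_{21}^2\le\dB(\bA_1,\bA_2)^2+\dB(\bB_1,\bB_2)^2=d^2 .
\]
The reverse inequality follows from \eqref{eq: lower}.

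($\Rightarrow$) By \eqref{eq: lower}, the two fits have the same second-moment matrix. Call it $\bC$. Since $\hX_1=\bX_2\bS_{12}$ and $\hX_2=\bX_1\bS_{21}$, we have $\bC\preceq\bC_2$ and $\bC\preceq\bC_1$. Let $\mathcal V$ be the column space of $\bE_1$.

Put $\bP=\bS_{12}$ and $\bG=\bX_2^T\bE_1$. Optimality of $\bP$ gives $\langle\bG,\bT-\bP\rangle\le0$ for every contraction $\bT$, so $\langle\bG,\bP\rangle=\|\bG\|_*$. Take a singular value decomposition $\bG=\sum_js_j\bm a_j\bm b_j^T$ with all $s_j>0$. Then $\bm a_j^T\bP\bm b_j=1$ for each $j$, which forces $\bP\bm b_j=\bm a_j$ and $\bP^T\bm a_j=\bm b_j$. Hence $\bP\bP^T\bG=\bG$, and $\bP^T\bG$ is symmetric. It follows that
\begin{equation}\label{eq: kkt}
(\bC_2-\bC)\bE_1=\bX_2(\bI-\bP\bP^T)\bG=\bm0,\qquad\bX_1^T\bE_1=\bP^T\bG+\bE_1^T\bE_1=\bE_1^T\bX_1 .
\end{equation}
In particular, $\bC_2-\bC$ vanishes on $\mathcal V$.

Now let $\bm v\in\mathcal V^\perp$, so that $\bE_1^T\bm v=\bm0$. From $\bC=(\bX_1-\bE_1)(\bX_1-\bE_1)^T$ we get $(\bC_1-\bC)\bm v=\bE_1\bX_1^T\bm v$, and hence $\bm v^T(\bC_1-\bC)\bm v=0$. Since $\bC_1-\bC\succeq\bm0$, this implies
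\[
(\bC_1-\bC)\bm v=\bE_1\bX_1^T\bm v=\bm0 .
\]
By \eqref{eq: kkt}, $\bE_1^T\bC_1\bm v=\bX_1^T\bE_1\bX_1^T\bm v=\bm0$. So $\bC_1$ preserves $\mathcal V^\perp$.

The three symmetric matrices $\bC_1$, $\bC_1-\bC$, and $\bC_2-\bC$ therefore preserve both $\mathcal V$ and $\mathcal V^\perp$. Hence so does $\bC_2$. On $\mathcal V$ we have $\bC_1-\bC_2=\bC_1-\bC\succeq\bm0$. On $\mathcal V^\perp$ we have $\bC_2-\bC_1=\bC_2-\bC\succeq\bm0$.

\medskip
(iii) By \eqref{eq: lower}, $\cos^2\theta_{12}+\cos^2\theta_{21}\ge1$. This is equivalent to $\theta_{12}+\theta_{21}\le\pi/2$.

Suppose that $\theta_{12}+\theta_{21}<\arccos(\rho_\kappa^2)$. Choose $\alpha>\theta_{12}$ and $\beta>\theta_{21}$ with $\alpha+\beta<\arccos(\rho_\kappa^2)$, and put $a=\sin\beta>0$ and $b=\sin\alpha>0$. Lemma~\ref{lem: weighted} gives
\begin{align*}
\sin(\alpha+\beta)&\le a\cos\theta_{12}+b\cos\theta_{21}\le\sqrt{a^2+b^2+2\rho_\kappa^2ab}\\
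&<\sqrt{a^2+b^2+2ab\cos(\alpha+\beta)}=\sin(\alpha+\beta),
\end{align*}
which is a contradiction.

\medskip
(iv) As $\kappa>1$, it suffices to approximate the points $(\alpha,\beta)\in\mathcal T_\kappa$ with $\alpha+\beta>\arccos(\rho_\kappa^2)$. For such a point, choose $\tau\in[1,\kappa)$ with $\rho_\tau^2=\cos(\alpha+\beta)$. Define
\[
\bX=\diag(\tau,1,\dots,1),\qquad\bm u=\frac{\bm e_1+\sqrt\tau\,\bm e_2}{\sqrt{1+\tau}},\qquad\bm v=\frac{-\bm e_1+\sqrt\tau\,\bm e_2}{\sqrt{1+\tau}} .
\]
Then $\|\bX\bm u\|=\|\bX\bm v\|=\sqrt\tau$, $\bm u^T\bm v=\rho_\tau$, and $\bm u^T\bX^2\bm v=-\tau\rho_\tau$. So the matrices
\[
\bU=\tau^{-1/2}\bm u\bm u^T\bX,\qquad\bV=\tau^{-1/2}\bm v\bm v^T\bX
\]
have unit Frobenius norm and satisfy $\langle-\bU,\bV\rangle=\cos(\alpha+\beta)$. Put
\[
\bZ=\frac{(\sin\alpha)\bV-(\sin\beta)\bU}{\sin(\alpha+\beta)} .
\]
Then $\|\bZ\|_F=1$, $\langle\bZ,\bU\rangle=-\cos\alpha$, and $\langle\bZ,\bV\rangle=\cos\beta$.

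Take $\bX_1=\bX$ and $\bX_2=\bX+h\bZ$ with $h\downarrow0$. The condition number of $\bX_2$ tends to $\tau$, so both samples are $\kappa$-conditioned for small $h$. For every contraction $\bS$,
\[
\|\bX_1-\bX_2\bS\|_F\ge\|\bX_1^T\bm u-\bS^T\bX_2^T\bm u\|\ge\|\bX_1^T\bm u\|-\|\bX_2^T\bm u\|=-h\langle\bZ,\bU\rangle+O(h^2).
\]
Thus $\delta_{12}\ge h\cos\alpha+O(h^2)$. Using $\bm v$ in the other direction gives $\delta_{21}\ge h\cos\beta+O(h^2)$. At least one of the two cosines is positive, so Lemma~\ref{lem: basic}(b) gives $0<d\le h$ for small $h$. Therefore
\[
\limsup_{h\downarrow0}\theta_{12}\le\alpha,\qquad\limsup_{h\downarrow0}\theta_{21}\le\beta .
\]
On the other hand, apply (iii) with the larger of the two actual condition numbers, which tends to $\tau$. This gives $\liminf_{h\downarrow0}(\theta_{12}+\theta_{21})\ge\alpha+\beta$. Hence $(\theta_{12},\theta_{21})\to(\alpha,\beta)$.

Finally, $\MRD^2/d^2=(\cos^2\theta_{12}+\cos^2\theta_{21})/2$. This equals $1/2$ when both angles are $\pi/4$, and it equals $(1+\rho_\kappa^2)/2$ when both are $\frac12\arccos(\rho_\kappa^2)$. Together with (i), density gives the stated infimum and supremum.
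\end{proof}

\section{Proof for Theorem \ref{thm: loss}}
\begin{proof}
For the lower bound, take optimal $\bS_{12},\bS_{21}$ with residuals $\bE_1,\bE_2$. Let $\bS$ be given by Lemma~\ref{lem: merge}, and let $\bY_1,\bY_2$ be as in \eqref{eq: factors}. Since $\bGam_{\bS}(\hX_1,\hX_2)\succeq\bm0$, identity \eqref{eq: identity} gives
\[
(\bY_1-\bY_2)(\bY_1-\bY_2)^T\preceq[\bE_1,\bE_2][\bE_1,\bE_2]^T .
\]
By Douglas's lemma, $\bY_1-\bY_2=[\bE_1,\bE_2]\bT$ for a contraction $\bT$. Hence $d_N\le N([\bE_1,\bE_2])=\sqrt2\,\MRD_N$.

For the upper bound, let $\bY_1,\bY_2$ be any matrices of equal width with $\bY_i\bY_i^T=\bC_i$. There are contractions $\bA_i,\bB_i$ with $\bY_i=\bX_i\bA_i$ and $\bX_i=\bY_i\bB_i$. The choices $\bS_{12}=\bA_2\bB_1$ and $\bS_{21}=\bA_1\bB_2$ give
\[
[\bE_1,\bE_2]=(\bY_1-\bY_2)[\bB_1,-\bB_2].
\]
Since $\|[\bB_1,-\bB_2]\|_2\le\sqrt2$, we obtain $\MRD_N\le d_N$.

We now check the metric axioms. Symmetry holds because $N$ is invariant under column permutations. The minimum defining $\MRD_N$ is attained, so by Douglas's lemma it is zero exactly when $\bC_1\preceq\bC_2\preceq\bC_1$. For the triangle inequality, write $\bE_{ij}=\bX_i-\bX_j\bS_{ij}$ and take $\bS_{13}=\bS_{23}\bS_{12}$ and $\bS_{31}=\bS_{21}\bS_{32}$. By \eqref{eq: compose},
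\[
[\bE_{13},\bE_{31}]=[\bE_{12},\bE_{21}]\diag(\bI,\bS_{32})+[\bE_{23},\bE_{32}]\diag(\bS_{12},\bI).
\]
Both block diagonal matrices are contractions, so we may apply $N$ and minimize. The triangle inequality and the description of the zero set show that $\MRD_N$ depends only on $\bC_1,\bC_2$.

It remains to prove optimality. If $\bX_2=\bm0$, then $d_N=N(\bX_1)$ and $\MRD_N=N(\bX_1)/\sqrt2$. For the upper constant, let $N$ be a Schatten norm and take the single columns $\bX_1=\bm e_1+h\bm e_2$ and $\bX_2=\bm e_1-h\bm e_2$ with $h\downarrow0$. Then $\MRD_N\le d_N\le2h$. If $p,q\in[-1,1]$ are the optimal coefficients, the first two rows of the residual matrix are
\[
(1-p,\ 1-q)\qquad\text{and}\qquad h\,(1+p,\ -1-q).
\]
A Schatten norm is at least the length of any row. The first row therefore forces $p,q=1-O(h)$. The second row then gives $\MRD_N\ge2h-O(h^2)$. Thus $\MRD_N/d_N\to1$.
\end{proof}

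\section{Proof for Proposition \ref{prop: forced}}
\begin{proof}
Sufficiency is the theorem of \citet{qiao}. For necessity, let $\mathcal B$ be the unit ball of $\|\cdot\|_\diamond$, and suppose that the resulting function $D$ is a pseudometric.

Take $\bX$ of rank $n$. Since $D(\bX,\bX)=0$, we have $\bX=\bX\bS$ for some $\bS\in\mathcal B$, so $\bI\in\mathcal B$. By invariance and convexity, $\mathcal B$ contains the convex hull of the orthogonal group. This hull is the set of all contractions.

Let $s=\max_{\bS\in\mathcal B}\|\bS\|_2$, and suppose that $s>1$. By invariance, $\mathcal B$ contains a diagonal matrix $\bS$ with $S_{11}=s$. Let $\bX\ne\bm0$ vanish outside its first column. Then $s\bX=\bX\bS$ and $\bX=(s\bX)(s^{-1}\bI)$. Hence $D(\bX,s\bX)=0$, and likewise $D(s\bX,s^2\bX)=0$. However, every $\bT\in\mathcal B$ satisfies
\[
\|s^2\bX-\bX\bT\|_F\ge(s^2-s)\|\bX\|_F>0 .
\]
So $D(\bX,s^2\bX)>0$, which contradicts the triangle inequality. Therefore $\mathcal B$ is exactly the set of contractions.
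\end{proof}

\section{Proof for Corollary \ref{cor: kernel}}
\begin{proof}
The features of finitely many samples span a finite-dimensional Euclidean space, and $d_{\mathcal K}(\bX_1,\bX_2)=\dB(\phi(\bX_1),\phi(\bX_2))$. Applying Theorem~\ref{thm: main} in this space with $\kappa=\infty$ gives the two bounds and the triangle inequality.

For the Gaussian kernel and two distinct single points with kernel value $c$, we have $\KMRD^2=1-c^2$ and $d_{\mathcal K}^2=2(1-c)$. Their ratio is $(1+c)/2$. As $c$ ranges over $(0,1)$, both constants are optimal.

Now let $\mathcal K$ be strictly positive definite. Let $\bm z_1,\dots,\bm z_l$ be the distinct points that occur in either sample, with multiplicities $a_j$ in $\bX_1$ and $b_j$ in $\bX_2$. The columns of $\bm\Phi=[\phi(\bm z_1),\dots,\phi(\bm z_l)]$ are linearly independent. The difference of the second-moment matrices of the features is $\bm\Phi\diag(a_j-b_j)\bm\Phi^T$. It vanishes exactly when $a_j=b_j$ for all $j$, and Theorem~\ref{thm: main}(i) completes the proof.
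\end{proof}

\section{Proof for Theorem \ref{thm: noise}}
\begin{proof}
We use two standard Gaussian bounds \citep{davidson}. If $\bG$ is a $p\times q$ matrix with independent standard normal entries, then each of the inequalities
\begin{equation}\label{eq: gauss}
\|\bG\|_F\le\sqrt{pq}+\sqrt{2t},\qquad\|\bG\|_2\le\sqrt p+\sqrt q+\sqrt{2t}
\end{equation}
holds with probability at least $1-e^{-t}$. By the triangle inequality and $\MRD\le\dB$,
\begin{equation}\label{eq: perturb}
\big|\MRD(\tX_1,\tX_2)-\MRD(\bX_1,\bX_2)\big|\le\dB(\tX_1,\bX_1)+\dB(\tX_2,\bX_2).
\end{equation}

(i) Fix $i$ and drop the index. Let $\bP$ be the orthogonal projection of $\R^n$ onto the row space of $\bX$, which has dimension $m$. Put $\bW=\bDel(\bI-\bP)$. The samples $\tX$ and $[\bX+\bDel\bP,\ \bW]$ have the same second-moment matrix. So do the samples $[\bX,\bW]$ and $\bA=(\bC+\bW\bW^T)^{1/2}$. Passing through $[\bX,\bW]$ and using Lemma~\ref{lem: basic}(b), we get
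\[
\dB(\tX,\bX)\le\|\bDel\bP\|_F+\|\bD\|_F,\qquad\bD=\bA-\bC^{1/2}.
\]
We have $\bW\bW^T=\bA\bD+\bD\bC^{1/2}$, and both $\bA$ and $\bC^{1/2}$ are $\succeq\sigma_{\min}(\bX)\bI$. Taking the inner product with $\bD$ gives $2\sigma_{\min}(\bX)\|\bD\|_F^2\le\|\bD\|_F\|\bW\bW^T\|_F$. Since $\|\bW\bW^T\|_F\le\sqrt m\,\|\bDel\|_2^2$,
\[
\dB(\tX,\bX)\le\|\bDel\bP\|_F+\frac{\sqrt m\,\|\bDel\|_2^2}{2\sigma_{\min}(\bX)} .
\]
The variable $\|\bDel\bP\|_F/\sigma$ is distributed as the Frobenius norm of a standard Gaussian $m\times m$ matrix. Apply \eqref{eq: gauss} to both terms for $i=1,2$, take a union bound, and use \eqref{eq: perturb}.

(ii) For the Gaussian kernel, $\|\phi(\bm x)-\phi(\bm y)\|^2=2-2\mathcal K(\bm x,\bm y)\le\|\bm x-\bm y\|^2/r^2$. Apply \eqref{eq: perturb} and Lemma~\ref{lem: basic}(b) to the features. The change in KMRD is at most
\[
\frac{\|\bDel_1\|_F+\|\bDel_2\|_F}{r}\le\frac{\sqrt2}{r}\,\big\|[\bDel_1,\bDel_2]\big\|_F .
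\]
The first inequality in \eqref{eq: gauss} gives the claim.
\end{proof}

\end{document}
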